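# Wiener Filter or Wrong Filter? The Exact Limit of SGD on a Single Sequence with a Long Context

Claude

*Autonomous unpublished manuscript*

## Abstract

Sequence models are often trained by sliding a window along one sequence and taking a gradient step at each position. For a linear model this is the LMS algorithm, whose classical theory treats successive windows as independent. What the algorithm really converges to at practical step sizes, and how fast, are long-standing questions. We answer both in the limit of a long context $d$, for stationary linear processes and every step size $\gamma/d$ with $0<\gamma<2$. We prove that SGD forgets its initialization exponentially fast on the time scale $d$, with constants independent of $d$. Its mean follows an explicit Wiener–Hopf flow, uniformly in time, and the averaged iterate converges to the fixed point of that flow. This fixed point has a closed form and generally differs from the optimal predictor. On an AR(1) sequence with coefficient $a$, SGD learns $(1-\gamma)a$, while its online loss shows no sign of the error. For prediction $m$ steps ahead, the limiting bias is a polynomial in $\gamma$ of degree at most $m$, so extrapolation from $m+1$ step sizes cancels it exactly.

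## 1 Introduction

On independent samples, constant-step stochastic gradient descent (SGD) for least squares is well understood. The mean iterate follows gradient descent on the population risk. With a step size of order $1/d$, the average of $n$ iterates has excess risk $O(d/n)$ [1].

The oldest use of the algorithm lies outside this theory. In the least-mean-squares (LMS) filter [2], the feature vector consists of the last $d$ values of one time series, so consecutive feature vectors share $d-1$ entries. The usual remedy is the *independence assumption*, which ignores the overlap. It can be justified as the step size tends to zero at fixed $d$ [3], but it fails at larger steps. Florian and Feuer [4] analyzed $d=2$ exactly and found a bias in the mean weights. Exact moment recursions exist for other short filters, though their size grows rapidly with $d$ [5, 6]. For long filters there are transfer-function and wave approximations [7, 8] and an asymptotic analysis of the error covariance [9]. A biased mean has also been calculated for equalizers with sinusoidal interference [10].

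The same question arises in learning from Markovian data. Bresler et al. [11] construct a chain on which constant-step SGD is biased, and replay schemes have been designed to avoid such effects [11, 12]. Huo, Chen and Xie [13] expand the bias as an infinite series in a small step size and cancel its leading terms by extrapolation.

Stability is a further obstacle. Classical results for dependent regressors concern a fixed dimension [14, 15]. Finite-time Markovian bounds [13, 16] require the step size to be small relative to the mixing time. Here the mixing time is at least of order $d$ and the features have squared norm about $d$, so these bounds need steps of order $d^{-2}$ or less. Recent guarantees that match the independent case assume martingale-difference covariates [17], which excludes sliding windows.

This paper treats steps of size $\gamma/d$ for all $0<\gamma<2$. To our knowledge, neither the limit of the algorithm nor a convergence rate with dimension-free constants was previously established in this regime.

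### 1.1 Contributions

1. We prove that $O(d\log(1/\epsilon))$ steps reduce the effect of any initialization by a factor $\epsilon$ (Theorem 1).
2. We determine the mean trajectory, uniformly in time, and the limit of the averaged iterate (Theorems 2 and 3).
3. We compute the exact excess risk for next-step prediction and show that the online loss hides it (Section 3.1).
4. We show that the limiting bias series terminates at any finite prediction horizon, which makes extrapolation exact (Section 3.2).

## 2 Preliminaries and background

**Problem setting.** Given an input sequence $(u_k)$ and labels $(y_k)$, let $x_k=(u_k,\dots,u_{k-d+1})$, with coordinates numbered $0,\dots,d-1$. Fix $0<\gamma<\bar\gamma<2$. Starting from $w_0=0$, SGD computes

$$
w_{k+1}=w_k+\mu_ke_kx_k,\qquad e_k=y_k-\langle x_k,w_k\rangle,\qquad \mu_k=\min\Big\{\frac{\gamma}{d},\frac{\bar\gamma}{|x_k|^2}\Big\}. \tag{1}
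$$

The averaged iterate is $\bar w_n=\frac1n\sum_{k<n}w_k$.

The cap in $\mu_k$ lets us take expectations over arbitrarily long runs. For every $D$, the probability that it acts in the first $n$ steps is $O(nd^{-D})$ (Lemma 2). Our limits for $\bar w_n$ therefore also hold in probability for the plain step $\gamma/d$, when $n$ is at most polynomial in $d$.

**Assumption 1.** *Let $(\zeta_k)_{k\in\mathbb Z}$ and $(\chi_k)_{k\in\mathbb Z}$ be independent iid sequences with mean $0$, variance $1$ and all moments finite. The data are*

$$
u_k=\sum_{l\ge0}h_l\zeta_{k-l},\qquad y_k=\sum_{l\in\mathbb Z}g_l\zeta_{k-l}+\xi_k,\qquad \xi_k=\sum_{l\ge0}g'_l\chi_{k-l}.
$$

*All coefficients are real and $O(\theta^{|l|})$ for some $\theta\in(0,1)$. Moreover $\sum h_l^2=1$, and $H(z)=\sum h_lz^l$ has no zero in $|z|\le1$.*

This covers prediction, $y_k=u_{k+m}$, for causal invertible ARMA processes driven by such innovations. It also covers every jointly Gaussian ARMA pair $(u,y)$ with a positive input spectrum, as in equalization and denoising.

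**Notation.** Constants $C,c>0$ may depend on the processes and on $\gamma,\bar\gamma$, but not on $d$ or the iteration number. We write $|\cdot|$ for the Euclidean or $\ell^2$ norm, $|\cdot|_1$ for the $\ell^1$ norm, and $\|X\|_q=(\mathbb E|X|^q)^{1/q}$. Set

$$
\mathcal F_s=\sigma(\zeta_p:p<s),\qquad \Lambda_s=\sum_{l\ge1}\theta^l\zeta_{s-l}^2,\qquad r(l)=\mathbb E\,u_0u_l .
$$

**The Wiener filter.** We pad vectors with zeros and identify a sequence $w$ with the function $W(z)=\sum_jw(j)z^j$ on the unit circle. Let $[F]_+$ and $[F]_-$ be the parts of a Laurent series with nonnegative and negative powers. Put $G(z)=\sum g_lz^l$, $H^*(z)=H(1/z)$ and $S=HH^*$. The population risk of a fixed filter is

$$
\mathcal R(W)=\mathbb E\Big(y_0-\sum_{j\ge0}w(j)u_{-j}\Big)^2=\mathcal R(W_\star)+|H(W-W_\star)|^2,\qquad W_\star=\frac{[G]_+}{H}. \tag{2}
$$

The minimizer $W_\star$ is the Wiener filter.

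**Feedback through recent updates.** The update made $l$ steps ago changes the current prediction by $\mu_{k-l}\langle x_k,x_{k-l}\rangle e_{k-l}\approx\gamma r(l)e_{k-l}$. This does not vanish as $d\to\infty$. Heuristically, the residual is therefore passed through the filter $1/Q$, where

$$
Q(z)=1+\gamma\sum_{l\ge1}r(l)z^l .
$$

This filter appears in the approximation of Clarkson and White [7]. On the circle, $\operatorname{Re}Q=1-\gamma/2+\gamma S/2>0$. Hence $Q$ has no zero in the closed disc.

## 3 Main results

Two runs on the same data differ at time $k$ by $\Phi_{k,s}$ applied to their difference at time $s$, where

$$
\Phi_{k,s}=(I-\mu_{k-1}x_{k-1}x_{k-1}^T)\cdots(I-\mu_sx_sx_s^T).
$$

**Theorem 1 (Dimension-free forgetting).** *Under Assumption 1, for all sufficiently large $d$, all $s\le k$, and every $\mathcal F_s$-measurable vector $v$,*

$$
\mathbb E\big[|\Phi_{k,s}v|^2\,\big|\,\mathcal F_s\big]\le C\,e^{-c(k-s)/d}\,(1+\Lambda_s/d)\,|v|^2 .
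$$

*In particular, $\mathbb E|\Phi_{k,0}v|^2\le Ce^{-ck/d}|v|^2$ for deterministic $v$.*

The time scale $d$ is optimal, because $\Phi_{k,0}$ fixes a subspace of dimension at least $d-k$. On this scale the mean obeys a closed equation.

> **Wiener–Hopf dynamics.** Let $W(t)\in\ell^2(\mathbb N)$ solve
> $$\dot W=\gamma\Big[\frac{H^*(G-HW)}{Q}\Big]_+,\qquad W(0)=0. \tag{3}$$
> Its solution is $W(t)=(I-e^{-t\mathcal A})W_\gamma$, where
> $$\mathcal AW=\Big[\frac{\gamma S}{Q}W\Big]_+,\qquad W_\gamma=\frac QH\Big[\frac GQ\Big]_+. \tag{4}$$

To check (4), note that $H^*(G-HW_\gamma)/Q=H^*[G/Q]_-$ has only negative powers. So (3) reads $\dot W=\mathcal A(W_\gamma-W)$. The real part of $\gamma S/Q$ is bounded below by a positive constant, which gives

$$
|W(t)-W_\gamma|\le Ce^{-ct}. \tag{5}
$$

The independence assumption predicts (3) with $Q$ replaced by $1$, which is gradient flow.

**Theorem 2 (Exact mean trajectory).** *Under Assumption 1,*

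$$
\epsilon_d:=\sup_{k\ge0}\big|\mathbb Ew_k-W(k/d)\big|\longrightarrow0\qquad\text{as }d\to\infty .
$$

**Theorem 3 (Limit of averaged SGD).** *Under Assumption 1, for all sufficiently large $d$ and all $n\ge d$,*

$$
\mathbb E|\bar w_n-W_\gamma|^2\le C\,d/n+2\epsilon_d^2 .
$$

*Consequently, if $d\to\infty$ and $n/d\to\infty$,*

$$
\mathbb E\,\mathcal R(\bar w_n)-\mathcal R(W_\star)\longrightarrow\Big|\big[Q\,[G/Q]_-\big]_+\Big|^2. \tag{6}
$$

There is no upper restriction on $n$, so the theorem includes sending $n\to\infty$ first.

### 3.1 A bias that the online loss hides

The limit (6) vanishes if the input is white or the labels do not involve future innovations. Predicting a correlated sequence satisfies neither condition.

**Theorem 4 (Next-step prediction).** *Let $y_k=u_{k+1}$, so that the optimal risk is $\sigma^2=h_0^2$. If $d\to\infty$ and $n/d\to\infty$, then*

$$
\mathbb E\,\mathcal R(\bar w_n)\to\sigma^2\Big(1+\gamma^2\sum_{l\ge1}r(l)^2\Big),\qquad\text{while}\qquad \frac1n\sum_{k<n}\mathbb Ee_k^2\to\frac{2\sigma^2}{2-\gamma}.
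$$

The second limit is the classical value for independent windows and follows from the usual energy argument [18]. The long-run online loss thus gives no warning of the bias.

For example, let $u_{k+1}=au_k+\sqrt{1-a^2}\,\zeta_{k+1}$ with $0<a<1$. Then $W_\star=a$, whereas

$$
W_\gamma=(1-\gamma)a,\qquad \mathcal R(W_\gamma)=1-a^2+\gamma^2a^2 .
$$

At $\gamma=1$, averaged SGD converges to the zero predictor, whose risk is $1$. Its online loss is $2(1-a^2)$, which can be arbitrarily small. The most recent updates do the predicting, so the lasting weights have nothing to learn. For $\gamma>1$ the learned coefficient has the wrong sign.

### 3.2 Exact extrapolation

Richardson–Romberg extrapolation ordinarily cancels finitely many terms of an infinite bias series [13, 19]. Here the limiting series is finite.

**Theorem 5 (Polynomial bias).** *Suppose $g_l=0$ for $l<-m$, as holds for $y_k=u_{k+m}$. Then $W_\gamma$ is a polynomial in $\gamma$ of degree at most $m$, with constant term $W_\star$.*

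*Let $\bar w_n^{(0)},\dots,\bar w_n^{(m)}$ be the averaged iterates for distinct $\gamma_0,\dots,\gamma_m\in(0,2)$, computed on the same data. Put $\lambda_i=\prod_{j\ne i}\gamma_j/(\gamma_j-\gamma_i)$. Then, uniformly in $n\ge d$,*

$$
\mathbb E\Big|\sum_i\lambda_i\bar w^{(i)}_n-W_\star\Big|^2\le C\,d/n+o_{d\to\infty}(1).
$$

For next-step prediction, twice the average at step $\gamma/2$ minus the average at step $\gamma$ converges to $W_\star$, for every $\gamma<2$.

## 4 Conclusion

With a long context, overlapping windows leave the time scale of SGD unchanged but move its limit from $[G]_+/H$ to $Q[G/Q]_+/H$. Averaging does not remove this bias. At a finite prediction horizon, extrapolation does.

Our proof gives no rate for $\epsilon_d$, and we have not optimized the dependence of the constants on the spectrum. We also do not compute the variance of the last iterate. Jensen's inequality and Theorem 2 show that its expected risk is asymptotically at least $\mathcal R(W_\gamma)$.

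---

# Supplementary material

The proofs are arranged as follows.

1. Appendix A collects four elementary estimates.
2. Appendix B proves Theorem 1.
3. Appendix C bounds the moments and correlations of the iterates.
4. Appendix D proves Theorem 2.
5. Appendix E deduces Theorems 3–5.

Throughout, $d$ is sufficiently large.

## A Preliminary estimates

The first lemma is the standard energy inequality for LMS [18, 20].

**Lemma 1.** *Let $\beta=1-\bar\gamma/2$. Suppose $D_{k+1}=D_k+\mu_ke_kx_k$, where $e_k=\eta_k-\langle x_k,D_k\rangle$, $\mu_k\ge 0$ and $\mu_k|x_k|^2\le\bar\gamma$. Then*

$$
|D_n|^2+\beta\sum_{k<n}\mu_ke_k^2\le|D_0|^2+\beta^{-1}\sum_{k<n}\mu_k\eta_k^2 .
$$

*In particular, $\Phi_{k,s}$ is a contraction.*

*Proof.* Expanding the square gives

$$
|D_{k+1}|^2-|D_k|^2=\mu_k\big(2e_k\eta_k-(2-\mu_k|x_k|^2)e_k^2\big). \tag{7}
$$

Use $2e\eta\le\beta e^2+\eta^2/\beta$ and sum. ∎

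**Lemma 2.** *For $l\ge0$ and $q\ge2$, $\|\langle x_k,x_{k-l}\rangle/d-r(l)\|_q\le C_qd^{-1/2}$. Hence, for every $D$, with probability $1-O(d^{-D})$ we have $\big||x_k|^2/d-1\big|\le d^{-1/4}$ and $\mu_k=\gamma/d$.*

*Proof.* Expand both inputs in the innovations. For fixed lags $a,b$, the centered products $\zeta_{t-a}\zeta_{t-l-b}$ are martingale differences in $t$. Apply Burkholder's inequality and sum against $|h_ah_b|$. Markov's inequality gives the second claim. ∎

**Lemma 3.** *For finite deterministic arrays $T$,*

$$
\mathbb E\Big(\sum T_{pq}\zeta_p\zeta_q\Big)^2\le C|T|^2+\Big(\sum_pT_{pp}\Big)^2,
$$

$$
\mathbb E\Big(\sum T_{pqr}\zeta_p\zeta_q\zeta_r\Big)^2\le C\Big(|T|^2+|T^{12}|^2+|T^{13}|^2+|T^{23}|^2+\Big(\sum_pT_{ppp}\Big)^2\Big).
$$

*Here $T^{12}(r)=\sum_pT_{ppr}$, and $T^{13},T^{23}$ are the other partial traces.*

*Proof.* Split the sum according to which indices coincide. Write $\zeta^2=(\zeta^2-1)+1$ and $\zeta^3=(\zeta^3-\mathbb E\zeta^3)+\mathbb E\zeta^3$. Products of centered factors on different index sets are orthogonal, so they contribute $O(|T|^2)$. The constants produce the traces, up to diagonal entries already counted in $|T|^2$. ∎

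The next lemma is a discrete analogue of the $L^2$ bound for the Skorokhod integral. It says that a vector with bounded total influence cannot align itself with a random operator.

**Lemma 4.** *Let $V$ be a bounded vector-valued function of $\zeta_0,\dots,\zeta_{d-1}$. For each $p$, let $V^p$ be a bounded function of the innovations other than $\zeta_p$ and of independent auxiliary variables. Put $\mathcal I=\sum_p\mathbb E(1+\zeta_p^2)|V-V^p|^2$. For deterministic linear maps $B_p$ of norm at most $1$ into a Hilbert space,*

$$
\mathbb E\Big|\sum_{p<d}\zeta_pB_pV\Big|^2\le2d\,\mathbb E|V|^2+6d\,\mathcal I .
$$

*Proof.* Let $\mathbb E_p$ integrate over $\zeta_p$ only. Since $V-\mathbb E_pV=(V-V^p)-\mathbb E_p(V-V^p)$, Cauchy–Schwarz gives

$$
\mathbb E\Big|\sum_p\zeta_pB_p(V-\mathbb E_pV)\Big|^2\le2d\,\mathcal I .
$$

Let $\partial_pV=\mathbb E_p[\zeta_pV]=\mathbb E_p[\zeta_p(V-V^p)]$, so that $\sum_p\|\partial_pV\|_2^2\le\mathcal I$. For $p\ne q$, integrating over $\zeta_p$ and $\zeta_q$ gives

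$$
\mathbb E\,\zeta_p\zeta_q\langle B_p\mathbb E_pV,B_q\mathbb E_qV\rangle=\mathbb E\langle B_p\mathbb E_p\partial_qV,B_q\mathbb E_q\partial_pV\rangle\le\|\partial_qV\|_2\|\partial_pV\|_2 .
$$

Adding the diagonal terms yields $\mathbb E|\sum_p\zeta_pB_p\mathbb E_pV|^2\le d\,\mathbb E|V|^2+d\,\mathcal I$. Combine the two bounds. ∎

## B Dimension-free forgetting

**Proposition 1.** *There is $c\in(0,1/2]$ such that, on the event $\Lambda_0\le d$, every $\mathcal F_0$-measurable unit vector $v$ satisfies $\mathbb E[|\Phi_{4d,0}v|^2\mid\mathcal F_0]\le1-c$.*

The difficulty is that the error vector depends on inputs that are still in the window. Steps 1–3 show that this dependence has bounded total influence. Steps 4 and 5 show that fresh inputs must then remove a fixed fraction of the error.

*Proof.* Condition on $\mathcal F_0$ throughout. Let $v_k=\Phi_{k,0}v$, $e_k=\langle x_k,v_k\rangle$ and $\varepsilon_k=\mu_ke_k$, so that $v_{k+1}=v_k-\varepsilon_kx_k$. By Lemma 1, for every realization,

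$$
|v_k|\le1,\qquad\sum_k\mu_ke_k^2\le C,\qquad\sum_k\varepsilon_k^2\le C/d. \tag{8}
$$

*Step 1. Changing one innovation.* Fix $0\le p<d$, add $\delta$ to $\zeta_p$, and mark the new run with primes. Then $x'_k=x_k+\delta\,\mathsf h_k^p$, where $\mathsf h^p_k(j)=h_{k-j-p}$ and $h_l=0$ for $l<0$. Note that $|\mathsf h_k^p|\le1$. Define

$$
X_k^p=\sum_{0\le s<k}\varepsilon_s\mathsf h_s^p,\qquad D_k=v'_k-v_k+\delta X_k^p .
$$

Then $D_0=0$ and $D_{k+1}-D_k=(\varepsilon_k-\mu'_k\langle x'_k,v'_k\rangle)x'_k$. This is the recursion of Lemma 1 for the primed inputs, with

$$
\eta_k=\Big(\frac{\mu_k}{\mu'_k}-1\Big)e_k-\delta\langle\mathsf h_k^p,v_k\rangle+\delta\langle x_k,X_k^p\rangle+\delta^2\langle\mathsf h_k^p,X_k^p\rangle .
$$

As a function of $x$, $\mu^{-1/2}$ is Lipschitz with constant $\bar\gamma^{-1/2}$. So both $(\mu_k/\mu_k')^{1/2}$ and its inverse lie within $|\delta|/\sqrt d$ of $1$. It follows that $\mu'_k(\mu_k/\mu'_k-1)^2\le4\mu_k\delta^2/d$. Lemma 1 and (8) now give

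$$
|v'_d-v_d|^2\le C(1+\delta^4)\,\Xi_p, \tag{9}
$$

where

$$
\Xi_p=\frac1d+|X_d^p|^2+\frac1d\sum_{k<d}\Big(\langle\mathsf h_k^p,v_k\rangle^2+|X_k^p|^2+\langle x_k,X_k^p\rangle^2\Big)
$$

depends only on the unprimed run.

*Step 2. The bound $\sum_p\mathbb E\,\Xi_p\le C$.* Young's inequality and (8) give

$$
\sum_p\langle\mathsf h_k^p,v_k\rangle^2\le|h|_1^2,\qquad\sum_p|X_k^p|^2\le d\,|h|_1^2\sum_s\varepsilon_s^2\le C .
$$

For the remaining term, write $\langle x_k,X_k^p\rangle=\sum_q\rho(q)h_{q-p}$. Here $\rho(q)=\sum_{s-j=q}\varepsilon_sx_k(j)$ is the correlation of $(\varepsilon_s)_{0\le s<k}$ with $x_k$. By Parseval's identity, the correlation and the convolution of two real sequences have the same norm. Therefore

$$
\sum_p\langle x_k,X_k^p\rangle^2\le|h|_1^2\sum_{i=-d}^{d-1}\Gamma_{k,i}^2,\qquad\Gamma_{k,i}=\sum_{\substack{0\le s<k\\0\le k+i-s<d}}\varepsilon_su_{s-i}.
$$

For $i\ge0$ the sum telescopes:

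$$
\Gamma_{k,i}=v_{s_0}(i)-v_k(i),\qquad s_0=\max(0,k+i-d+1).
$$

For fixed $i$, each positive value of $s_0$ arises from at most one $k$. Hence

$$
\sum_{k<d}\sum_{i\ge0}\Gamma_{k,i}^2\le2d|v_0|^2+4\sum_{s<d}|v_s|^2\le6d .
$$

For $i<0$, expand $u_{s-i}=\sum_lh_l\zeta_{s+|i|-l}$. If $l<|i|$, the terms $\varepsilon_s\zeta_{s+|i|-l}$ are orthogonal in $s$, because $\varepsilon_s$ uses only innovations up to time $s$. By (8), their sum has second moment at most $C/d$.

If $l=|i|+a$ with $a\ge0$, Cauchy–Schwarz bounds the second moment by

$$
\frac Cd\,\mathbb E\sum_{0\le s<d}\zeta_{s-a}^2\le\frac Cd\big(d+\theta^{-a}\Lambda_0\big)\le C\theta^{-a}.
$$

Summing the $L^2$ norms against $|h_l|$ gives $\|\Gamma_{k,i}\|_2\le C(d^{-1/2}+\theta^{|i|})$. Thus $\sum_{i<0}\mathbb E\,\Gamma_{k,i}^2\le C$ for each $k$, which completes the step.

*Step 3. No alignment with recent inputs.* Let $V=v_d$. Define $V^p$ by replacing $\zeta_p$ with an independent $\zeta_p^\circ$, distributed as $\zeta_p$ conditioned on $|\zeta_p|\le2$. That event has probability at least $3/4$.

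Apply (9) with the resampled run as the unprimed run and $\delta=\zeta_p-\zeta_p^\circ$. The resampled run is independent of $\zeta_p$, and its law has density at most $4/3$ with respect to the original law. Since $|\delta|\le|\zeta_p|+2$,

$$
\mathbb E(1+\zeta_p^2)|V-V^p|^2\le C\,\mathbb E(1+\zeta_p^6)\;\mathbb E\,\Xi_p .
$$

By Step 2, $\mathcal I\le C$.

Split $u=\hat u+\tilde u$, where $\hat u$ uses the innovations $\zeta_p$ with $p<d$ and $\tilde u$ uses the rest. Split $x_k=\hat x_k+\tilde x_k$ accordingly. We claim that, for every interval $J\subset[0,4d)$ and every deterministic contraction $P$ of $\mathbb R^d$,

$$
\mathbb E\big|(\hat u\,\mathbf 1_J)*PV\big|^2\le Cd. \tag{10}
$$

Innovations with $p<0$ contribute at most $C\theta^t\sqrt{\Lambda_0}$ to $|\hat u_t|$ for $t\ge0$. This part has $\ell^1$ norm at most $C\sqrt d$, so Young's inequality handles it. The remaining part of the convolution is $\sum_{0\le p<d}\zeta_pB_pV$, where $B_pV=(h_{\cdot-p}\mathbf 1_J)*PV$ and $\|B_p\|\le|h|_1$. Lemma 4 gives (10).

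*Step 4. Testing against fresh inputs.* Let $K=[3d,4d)$ and $f_k=\langle\tilde x_k,V\rangle$ for $k\in K$. Both $V$ and $\hat x_k$ are $\mathcal F_d$-measurable, so

$$
\mathbb E[f_k\langle x_k,V\rangle\mid\mathcal F_d]=\sum_{a=0}^{k-d}(h*V)(a)^2\ge c|V|^2 .
$$

The inequality holds because the bounded causal filter $1/H$ recovers $V$ from the first $d$ entries of $h*V$.

Now $\langle x_k,V\rangle=e_k+\sum_{s=d}^{k-1}\varepsilon_s\langle x_s,x_k\rangle$. Multiplying by $f_k$ and summing gives

$$
cd\,\mathbb E|V|^2\le\mathbb E\sum_{k\in K}f_ke_k+\mathbb E\sum_{s=d}^{4d-1}\varepsilon_sU_s,\qquad U_s=\sum_{k\in K,\,k>s}\langle x_s,x_k\rangle f_k. \tag{11}
$$

Let $\Delta=\mathbb E\sum_{s=d}^{4d-1}\mu_se_s^2$. We have $\mathbb Ef_k^4\le C$, $\mathbb E|x_k|^4\le Cd^2$ and $1/\mu_k\le C(d+|x_k|^2)$. By Cauchy–Schwarz, the first term on the right of (11) is at most $Cd\sqrt\Delta$.

Step 5 shows that $\sum_s\mathbb EU_s^2\le Cd^3$. Since $\mathbb E\sum_{s=d}^{4d-1}\varepsilon_s^2\le\gamma\Delta/d$, the second term is also at most $Cd\sqrt\Delta$.

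Thus $\Delta\ge c(\mathbb E|V|^2)^2$. By Lemma 1, after decreasing $c$ to at most $1/2$,

$$
\mathbb E|v_{4d}|^2\le\mathbb E|V|^2-c(\mathbb E|V|^2)^2\le1-c .
$$

*Step 5 (Deferred). The bound on $U_s$.* For $k\in K$ we have $\|\hat x_k\|_6\le Cd\,\theta^d$. Replacing $x_k$ by $\tilde x_k$ in $U_s$ therefore causes an exponentially small error in $L^2$.

Write $\tilde\zeta_p=\zeta_p\mathbf 1_{p\ge d}$ and expand both copies of $\tilde x_k$ in the innovations. By Minkowski's inequality, it suffices to prove the bound, uniformly in the lags $a,b\ge0$, for

$$
\sum_{k\in K,\,k>s}\ \sum_{0\le i,j<d}u_{s-j}\,\tilde\zeta_{k-j-a}\,\tilde\zeta_{k-i-b}\,V(i).
$$

We split $u_{s-j}=\hat u_{s-j}+\tilde u_{s-j}$ and apply Lemma 3 conditionally on $\mathcal F_d$.

The $\hat u$ part is a quadratic form with indices $p=k-j-a$ and $q=k-i-b$. Its entries are

$$
T_{pq}=\mathbf 1_{p,q\ge d}\,\big((\hat u\mathbf 1_J)*V\big)(s+p+a-b-q),
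$$

where $J\subset[0,4d)$ is an interval that does not depend on $q$. At most $2d$ values of $p$ occur, so (10) gives $\mathbb E|T|^2\le Cd^2$ for each $s$. The trace is

$$
\sum_{k\in K,\,k>s}\big((\hat u\mathbf 1_{[0,4d)})*P_kV\big)(s),\qquad(P_kV)(j)=V(j+a-b)\mathbf 1_{k-j-a\ge d}.
$$

By Cauchy–Schwarz in $k$ and (10), its second moments sum over $s$ to at most $Cd^3$.

For the $\tilde u$ part, expand $\tilde u_{s-j}$ with a third lag $l$. This gives a cubic form with indices $(p,q,r)=(s-j-l,\;k-j-a,\;k-i-b)$. These determine $(j,k,i)$, so $|T|^2\le d^2$. The traces satisfy the following bounds.

- If $p=q$, then $k$ is fixed and $r$ determines $i$. Summing over $j$ gives $|T^{12}|^2\le d^2$.
- If $q=r$, then $p$ determines both $j$ and $i$. Summing over $k$ gives $|T^{23}|^2\le d^2$.
- If $p=r$ and $q$ is fixed, then $i-2j$ is fixed. Each of the at most $2d$ entries of $T^{13}$ is thus bounded by $|V|_1\le\sqrt d$.
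- If $p=q=r$, then $k$ and $i-j$ are fixed, so $|\sum_pT_{ppp}|\le\sqrt d$.

The second moment is therefore at most $Cd^2$ for each $s$. Summing over $s$ finishes the proof. ∎

**Proof of Theorem 1.** For $t\ge s$, let $v_t=\Phi_{t,s}v$ and $Z_t=|v_t|^2(1+\Lambda_t/d)$. We have $|v_{t+4d}|\le|v_t|$ and $\mathbb E[\Lambda_{t+4d}\mid\mathcal F_t]\le\theta^{4d}\Lambda_t+C$. Proposition 1 and stationarity give

$$
\mathbb E[Z_{t+4d}\mid\mathcal F_t]\le|v_t|^2\Big(1-c\mathbf 1_{\Lambda_t\le d}+\theta^{4d}\frac{\Lambda_t}d+\frac Cd\Big).
$$

For large $d$, this is at most $(1-c/2)Z_t$ when $\Lambda_t\le d$, and at most $\frac34Z_t$ otherwise. Iterate, and use contractivity on the last incomplete block. ∎

## C Moments and correlations of the iterates

Let $w_k^{[s]}$ be the iterate at time $k$ when (1) is started from zero at time $s$.

**Lemma 5.** *For $0\le s\le k\le k'$ and $q\ge2$,*

$$
\|w_k^{[s]}\|_q\le C_q,\qquad\|w_k-w_k^{[s]}\|_2\le Ce^{-c(k-s)/d},
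$$

$$
\big|\mathbb E\langle w_k-\mathbb Ew_k,\;w_{k'}-\mathbb Ew_{k'}\rangle\big|\le Ce^{-c(k'-k)/d}.
$$

*Proof.* The iterate is linear in the labels. Consider its response at time $k$ to the labels in an interval $[a,b)$ of length at most $d$, with $b\le k$. Put $b'=\lceil(b+k)/2\rceil$, and separate from these labels the terms involving $\zeta_p$ with $p\ge b'$. By Lemma 1, the response to those terms has $L^q$ norm at most $C_q\theta^{(k-b)/2}$.

Let $v$ be the response at time $b'$ to the remaining terms. Its moments are bounded by Lemma 1, and it is $\mathcal F_{b'}$-measurable once $\xi$ is fixed. Theorem 1 gives

$$
\mathbb E|\Phi_{k,b'}v|^q\le\mathbb E\,|v|^{q-2}|\Phi_{k,b'}v|^2\le C_qe^{-c(k-b')/d}.
$$

Summing the $L^q$ norms over consecutive intervals covering $[s,k)$ proves the first claim. Covering $[0,s)$ proves the second.

For the third claim we may assume $\ell=k'-k\ge16d$. Let $p_0=k+\lfloor\ell/4\rfloor$ and $s=k+\lfloor\ell/2\rfloor$. Define two independent vectors:

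- $w^-$ is $w_k$ computed with $\zeta_p=0$ for $p\ge p_0$.
- $w^+$ is $w_{k'}^{[s]}$ computed with $\zeta_p=\chi_p=0$ for $p<p_0$.

The first modification changes only labels, so Lemma 1 gives $\|w_k-w^-\|_2\le C\theta^{\ell/4}$.

The second changes each regressor and label by $O(\theta^{\ell/8})$ in $L^4$. The maps $x\mapsto\mu xx^T$ and $x\mapsto\mu x$ are bounded and Lipschitz, uniformly in $d$. Indeed, $\sqrt\mu$ is bounded and Lipschitz, and $\sqrt\mu\,x$ is the projection of $\sqrt{\gamma/d}\,x$ onto the ball of radius $\sqrt{\bar\gamma}$. Subtracting the two recursions and using contractivity and the first claim gives $\|w^{[s]}_{k'}-w^+\|_2\le C\ell\theta^{\ell/8}$.

Together with the second claim, this shows that $w_k$ and $w_{k'}$ are within $Ce^{-c\ell/d}$ of independent vectors in $L^2$. The covariance bound follows. ∎

## D The mean trajectory

**Proof of Theorem 2.** Put $\mathsf m(t)=\mathbb Ew_{\lfloor td\rfloor}$. Steps 1–4 work on a fixed interval $[0,T]$, and constants there may depend on $T$.

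*Step 1. Reduction to a finite horizon.* The response to $\xi$ has mean zero, so we may take $\xi=0$. Truncating $G$ to $G'$ changes $\mathsf m(t)$ by at most $C|G-G'|$, by Lemma 1. The same bound holds for $W(t)$, by (4). We may therefore assume that $g_l=0$ for $l<-m$, for some $m\ge0$.

Lemma 1 gives $\mathbb E\sum_{k<Td}\mu_ke_k^2\le C$. Capped steps contribute negligibly to $\sum\mathbb Ee_k^2$, by Lemmas 2 and 5. Hence

$$
\sum_{k<Td}\mathbb Ee_k^2\le Cd. \tag{12}
$$

*Step 2. Fixed coordinates.* Let $n=\lfloor td\rfloor$ and define

$$
\kappa_k(a)=\mathbb E\,\zeta_{k-a}e_k,\qquad\bar\kappa(a)=\frac1d\sum_{k<n}\kappa_k(a).
$$

Both vanish for $a<-m$. By (12), $|\kappa_k(a)|\le C\sqrt d$ and $|\bar\kappa(a)|\le C$.

Fix $a\ge-m$ and set $q=a+m$. For $k\ge q$,

$$
e_k+\sum_{l=1}^q\mu_{k-l}\langle x_k,x_{k-l}\rangle e_{k-l}=y_k-\langle x_k,w_{k-q}\rangle .
$$

The vector $w_{k-q}$ does not depend on $\zeta_{k-a}$. Multiply by $\zeta_{k-a}$, take expectations and use Lemma 2:

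$$
\kappa_k(a)+\gamma\sum_{l=1}^qr(l)\kappa_{k-l}(a-l)=g_a-(h*\mathbb Ew_{k-q})(a)+O\Big(d^{-1/2}\sum_{l=1}^{q}\|e_{k-l}\|_2\Big).
$$

Sum over $k$ and divide by $d$. By (12), uniformly in $t\le T$,

$$
\bar\kappa(a)+\gamma\sum_{l\ge1}r(l)\bar\kappa(a-l)=\int_0^t\big(g-h*\mathsf m(s)\big)(a)\,ds+o(1).
$$

This system is triangular, starting from $a=-m$. So $\bar\kappa(a)$ equals the coefficient of $z^a$ in $\int_0^t(G-H\mathsf m(s))/Q\,ds$, up to $o(1)$.

By (1) and Lemma 2, the $j$th coordinate of $\mathsf m(t)$ is $\gamma\sum_lh_l\bar\kappa(j+l)+o(1)$. Dominated convergence in $l$ yields

$$
\mathsf m(t)=\int_0^t\mathcal A\big(W_\gamma-\mathsf m(s)\big)\,ds+R_d(t),
$$

where each fixed coordinate of $R_d$ tends to zero uniformly on $[0,T]$. The remainder $R_d$ is bounded in $\ell^2$, because $\mathsf m$ is. Solving this Volterra equation gives

$$
\mathsf m(t)-W(t)=R_d(t)-\int_0^t\mathcal Ae^{-(t-s)\mathcal A}R_d(s)\,ds .
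$$

For a coordinate vector $\delta_j$, the set $\{(\mathcal Ae^{-s\mathcal A})^*\delta_j:0\le s\le T\}$ is compact in $\ell^2$. Hence each fixed coordinate of $\mathsf m(t)-W(t)$ tends to zero uniformly on $[0,T]$.

*Step 3. Distant coordinates.* Let $n=n_d\le Td$. Let $b=b_d$ be deterministic unit vectors supported on coordinates $j\ge J_d$, where $J_d\to\infty$. We claim that

$$
\langle b,\mathbb Ew_n\rangle\to0. \tag{13}
$$

Let $A$ have rows $x_k^T/\sqrt d$ for $0\le k<n$, and let $\mathsf y=(y_k)_{k<n}/\sqrt d$. Write $AA^T=L+N+L^T$, with $L$ strictly lower triangular and $N$ diagonal. Set $M=L+N/2$ and $\lambda=1/\gamma-1/2>0$. Since $M+M^T\succeq0$, we have $\|e^{-sM}\|\le1$ for $s\ge0$ and $\|(\lambda+M)^{-1}\|\le1/\lambda$.

When no step is capped, (1) is equivalent to

$$
w_n=A^T(\gamma^{-1}+L)^{-1}\mathsf y=A^T\big(\lambda+M+(I-N)/2\big)^{-1}\mathsf y .
$$

By Lemma 2, no step is capped with probability tending to one, and $\|I-N\|\to0$ in probability. Also $\|Ab\|_4+\|\mathsf y\|_4\le C$. So $\langle b,w_n\rangle-\langle Ab,(\lambda+M)^{-1}\mathsf y\rangle$ tends to zero in probability. It is bounded in $L^2$, and therefore

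$$
\langle b,\mathbb Ew_n\rangle=\int_0^\infty e^{-\lambda s}\varphi_d(s)\,ds+o(1),\qquad\varphi_d(s)=\mathbb E\langle Ab,e^{-sM}\mathsf y\rangle .
$$

Step 4 proves that, for each $p\ge0$ and with $C$ independent of $p$,

$$
\limsup_d\|M^p\mathsf y\|_2\le C^{p+1}p!,\qquad\mathbb E\langle Ab,M^p\mathsf y\rangle\to0. \tag{14}
$$

Thus all derivatives of $\varphi_d$ tend to zero at $s=0$, and $\limsup_d\sup_{s\ge0}|\varphi_d^{(p)}(s)|\le C^{p+1}p!$.

Suppose all derivatives tend to zero at $s_0$. For $s_0\le s\le s_0+1/(2C)$, Taylor's theorem gives

$$
\limsup_d|\varphi_d^{(q)}(s)|\le C^{q+1}2^{-p}(p+q)!/p!\qquad\text{for every }p .
$$

Letting $p\to\infty$ shows that all derivatives tend to zero at $s$. By induction, $\varphi_d(s)\to0$ for all $s\ge0$. Since $|\varphi_d|\le C$, (13) follows.

Now take any $t_d\in[0,T]$. By Step 2, we can choose $J_d\to\infty$ so slowly that the first $J_d$ coordinates of $\mathsf m(t_d)-W(t_d)$ tend to zero in norm. The remaining coordinates of $\mathsf m(t_d)$ tend to zero in norm by (13). Those of $W(t_d)$ do so because $W([0,T])$ is compact. Hence

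$$
\sup_{t\le T}|\mathsf m(t)-W(t)|\to0. \tag{15}
$$

*Step 4 (Deferred). Proof of (14).* We count indices as in the moment method for random Toeplitz matrices [21]. Each entry $M_{kk'}$ is $d^{-1}\sum_ju_{k-j}u_{k'-j}$ times a deterministic weight in $[0,1]$.

Accordingly, $\mathbb E|M^p\mathsf y|^2$ is $d^{-2p-1}$ times a weighted sum of

$$
\mathbb E\Big[y_{k_0}\prod_{i=1}^{2p}\big(u_{k_{i-1}-j_i}u_{k_i-j_i}\big)\,y_{k_{2p}}\Big].
$$

Expand each factor in the innovations and fix the lags. Summing over the lags afterwards costs a factor $|h|_1^{4p}|g|_1^2$.

There are $4p+2$ innovation indices, each confined to an interval of length $n+d$. Read from left to right, they determine all the $k_i$ and $j_i$. A term vanishes unless every index is repeated. Pairings contribute at most $(4p+1)!!\,(n+d)^{2p+1}$, and all other patterns contribute $O_p(d^{2p})$. Since $(4p+1)!!\le C^{p+1}(p!)^2$, the first claim follows.

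For the second claim, write $\mathbb E\langle Ab,M^p\mathsf y\rangle=\sum_jb(j)\nu(j)$. Here $\nu(j)$ is $d^{-p-1}$ times a weighted sum of

$$
\mathbb E\Big[u_{k_0-j}\prod_{i=1}^{p}\big(u_{k_{i-1}-j_i}u_{k_i-j_i}\big)\,y_{k_p}\Big].
$$

Fix $j$ and lags $a_1,\dots,a_{2p+2}$. The innovation indices $\ell_1,\dots,\ell_{2p+2}$ again determine the summation variables. They satisfy

$$
\sum_i(-1)^i\ell_i=j-\sum_i(-1)^ia_i. \tag{16}
$$

Patterns with at most $p$ distinct indices give $O_p(d^p)$ terms. For a pairing, (16) is a linear equation in $p+1$ free indices. If some coefficient is nonzero, there are again $O_p(d^p)$ terms. Otherwise there are $O_p(d^{p+1})$ terms when $j=\sum_i(-1)^ia_i$, and none for other $j$.

Summing over the lags gives $|\nu(j)|\le C_p(d^{-1}+\psi(j))$, where $\psi$ is summable and independent of $d$. Therefore

$$
\Big|\sum_jb(j)\nu(j)\Big|\le C_p\Big(d^{-1/2}+\sum_{j\ge J_d}\psi(j)\Big)\to0 .
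$$

*Step 5. Uniformity in time.* Let $T$ be an integer and $k>Td$. By stationarity, $\mathbb Ew_k^{[k-Td]}=\mathbb Ew_{Td}$. Lemma 5 and (5) then give

$$
|\mathbb Ew_k-W(k/d)|\le|\mathsf m(T)-W(T)|+Ce^{-cT},
$$

with $C$ independent of $T$. Combined with (15), this shows that $\limsup_d\epsilon_d\le Ce^{-cT}$. Let $T\to\infty$. ∎

## E Limiting risks and extrapolation

**Proof of Theorem 3.** Summing the covariance bound of Lemma 5 gives $\mathbb E|\bar w_n-\mathbb E\bar w_n|^2\le Cd/n$. By Theorem 2 and (5), $|\mathbb E\bar w_n-W_\gamma|\le\epsilon_d+Cd/n$. This proves the first claim.

By (4), $HW_\gamma=G-Q[G/Q]_-$. The left side has no negative powers, so applying $[\cdot]_+$ gives

$$
H(W_\gamma-W_\star)=-\big[Q[G/Q]_-\big]_+. \tag{17}
$$

Now (6) follows from (2). ∎

**Proof of Theorem 4.** Here $G=H/z$, so $[G/Q]_-=h_0/z$. By (17),

$$
H(W_\gamma-W_\star)=-\gamma h_0\sum_{l\ge1}r(l)z^{l-1},
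$$

which gives the first limit. In the AR(1) example, $H=h_0/(1-az)$ and $r(l)=a^l$, so $W_\gamma-W_\star=-\gamma a$.

For the online loss, let $w_\star$ consist of the first $d$ coefficients of $W_\star$. Put $\eta_k=y_k-\langle x_k,w_\star\rangle$, so that $\|\eta_k-h_0\zeta_{k+1}\|_2\to0$. Neither $x_k$ nor $w_k$ depends on $\zeta_{k+1}$. Hence $\mathbb Ee_k\eta_k=\sigma^2+o(1)\|e_k\|_2$, uniformly in $k$.

Apply (7) to $D_k=w_k-w_\star$, sum over $k<n$, and multiply by $d/(\gamma n)$. The exceptional event of Lemma 2 contributes $o(1)$, by the moment bounds in Lemma 5. With $\mathcal L=\frac1n\sum_{k<n}\mathbb Ee_k^2$, we obtain

$$
(2-\gamma+o(1))\mathcal L=2\sigma^2+o(1)(1+\sqrt{\mathcal L})+O(d/n).
$$

Therefore $\mathcal L\to2\sigma^2/(2-\gamma)$. ∎

**Proof of Theorem 5.** The coefficient of $z^l$ in $1/Q$ is a polynomial in $\gamma$ of degree at most $l$. Only the coefficients with $l\le m-1$ enter $[G/Q]_-$, and $Q$ is affine in $\gamma$. So (17) has degree at most $m$ in $\gamma$, and it vanishes at $\gamma=0$.

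Lagrange interpolation at $0$ gives $\sum_i\lambda_iW_{\gamma_i}=W_\star$. Apply Theorem 3 to each run and use the triangle inequality in $L^2$. ∎
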